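\documentclass[a4paper,11pt]{scrarticle}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand*\di{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\title{The Galerkin Method for a Variational Inequality of the Second Kind
Can Lose the Dead Core on Quasi-Uniform Meshes}
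\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether linear finite elements reproduce the dead core of an elliptic
variational inequality with an $L^1$-term when this term is integrated exactly.
Consider a continuous load in dimension $d\le3$, Lipschitz continuous if $d=1$,
whose solution is nontrivial and has a dead core with strict complementarity up to
its boundary. For every such load and every $\eps>0$ we construct a quasi-uniform
family of meshes, depending on both, for which the discrete solutions vanish only
on a part of the dead core of measure at most $\eps$. For small $\eps$, no choice of
the discrete slack variables then converges strongly. On compact subsets of the dead
core, and for every quasi-uniform family, the discrete solutions are bounded by
$\exp(-c|\log h|/h)$ if $d=1$ and by $\exp(-c/h)$ if $d=2,3$. Our meshes show that
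both bounds are sharp up to the value of $c$. If the $L^1$-term is lumped, the
discrete solutions vanish on these sets for small $h$.
\end{abstract}

\textbf{Keywords:} variational inequalities of the second kind, finite elements,
dead core, active set, mass lumping\\

\textbf{Mathematics Subject Classification (2020):} 65K15, 65N30, 35R35, 49M25

\section{Introduction}

The subject of this paper is the zero set of the finite element solutions of
\begin{equation}\label{VI}\tag{VI}
(\nabla y,\nabla(v-y))+\|v\|_{L^1(\Omega)}-\|y\|_{L^1(\Omega)}\ge (u,v-y)
\quad\forall v\in H_0^1(\Omega).
\end{equation}
This inequality governs the optimal control problem analyzed by Meyer and Weymuth
\cite{MW}. Because of the $L^1$-term, its solution may vanish on open sets, called
dead cores, cf.\ \cite{Brezis}. The zero set of $y$ and the slack variable
$q=u+\Delta y$ describe the nonsmooth structure of the problem, and the strong
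stationarity conditions in \cite[Section~5]{MW} are written in terms of them. The
discretization in \cite{MW} is the plain Galerkin method with linear elements, in
which the $L^1$-norm is evaluated exactly. It is natural to ask whether its solution
$y_h$ has a dead core, too. One would expect this at least under strict
complementarity, that is, where $y=0$ and $|u|<1$.

To our knowledge this question has not been considered. Error estimates in various
norms are available for \eqref{VI} and for related equations with non-Lipschitz
terms, see \cite{Nochetto88,MW,BV,Vexler}, but they cannot distinguish a small
function from the zero function. Nochetto \cite{Nochetto86} locates free boundaries
by means of a small positive level of $y_h$, which avoids the question. For the
obstacle problem, Brezzi and Caffarelli \cite{BC} obtain convergence of the discrete
free boundary itself from a discrete maximum principle and nondegeneracy. There the
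constraint acts on each node separately. The same is true of the lumped $L^1$-norm
used for sparse controls in \cite{CHW}. The exact $L^1$-norm, in contrast, couples
neighboring nodes. The closest results on this coupling that we know concern best
approximation in $L^1$: the overshoot next to a jump is absent on some meshes and
present on others, see Saff and Tashev \cite{ST} and Houston, Roggendorf and van der
Zee \cite{HRZ}.

We show that the answer is negative for every nontrivial solution with a strictly
complementary dead core, provided that the load is continuous (Lipschitz continuous
if $d=1$). On suitable quasi-uniform meshes, an overshoot of the kind found in
\cite{HRZ} starts at the free boundary, is handed on from node to node, and fills
the dead core up to a set of arbitrarily small measure (Theorem~\ref{thm:main}). The
discrete slack variable oscillates between $-1$ and $1$ there and does not converge
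strongly. The amplitude of $y_h$ is very small, and we determine its worst-case size
up to the constant in the exponent. It is $\exp(-c|\log h|/h)$ for $d=1$ and
$\exp(-c/h)$ for $d=2,3$. The reason for this difference is that a triangle or
tetrahedron can pass an overshoot from one vertex to two others. With mass lumping,
on the other hand, every compact subset of the dead core is eventually reproduced
exactly, on all quasi-uniform families. In this respect exact integration is worse
than the simplest quadrature rule.

Our counterexamples use meshes adapted to the load, and for $d\ge2$ their aspect
ratios are large, although bounded as $h\to0$. We make no claim that the dead core
is lost on uniform meshes.

Section~\ref{sec:pre} contains the assumptions, and Section~\ref{sec:fem} introduces
the two discretizations. The upper bounds are derived in Section~\ref{sec:error}. In
Section~\ref{sec:loss} we state and prove the main result. The building blocks of the
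meshes for $d\ge2$ are constructed in Appendix~\ref{app:blocks}, and
Appendix~\ref{app:ext} shows how to complete them to a triangulation.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Known Results}

Let $\Omega\subset\R^d$, $d\in\{1,2,3\}$, be a bounded interval or a bounded
polygonal or polyhedral Lipschitz domain. We write $(\cdot,\cdot)$ for the scalar
product of $L^2(\Omega)$ and $|A|$ for the Lebesgue measure of $A$. Simplices are
closed. For $u\in L^2(\Omega)$, the solution $y\in H_0^1(\Omega)$ of \eqref{VI} is
the unique minimizer of
\[
E(v):=\tfrac12\|\nabla v\|_{L^2(\Omega)}^2+\|v\|_{L^1(\Omega)}-(u,v).
\]
It is characterized by the existence of a slack variable $q\in L^\infty(\Omega)$ with
\begin{equation}\label{eq:slack}
-\Delta y+q=u,\qquad |q|\le1,\qquad qy=|y|\quad\text{a.e.\ in }\Omega,
\end{equation}
see \cite[Section~2.2]{MW}. In particular
$y\in H^2_{\mathrm{loc}}(\Omega)\subset C(\Omega)$.

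\subsection{Problem Statement}

A \emph{dead core} is a connected component of the interior of $\{y=0\}$. The
following hypotheses are in force throughout.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[i)] We have $u\in C(\bar\Omega)$. If $d=1$, then $u$ is Lipschitz continuous
with constant $L$.
\item[ii)] The solution $y$ is not identically zero and has a dead core $D$.
\item[iii)] (Strict complementarity) We have $|u|<1$ on $\bar D$.
\end{itemize}
\end{assumption}

We fix $\sigma\in(0,1)$ such that $|u|\le1-\sigma$ in a neighborhood of $\bar D$ in
$\bar\Omega$. Note that $q=u$ a.e.\ in $D$. Moreover, $\partial D\cap\Omega$ is not
empty, and every neighborhood of a point of this set meets $\{y\ne0\}$.

\begin{remark}
If $\bar B_r(0)\subset\Omega$, an example is given by
\[
u=\Big(1+\frac d2\Big)\Big(1-\frac{|x|^2}{r^2}\Big)_+,\qquad
y=\frac{(r^2-|x|^2)_+^2}{8r^2}.
\]
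Condition iii) holds automatically if $u\in C(\bar\Omega)$ is locally optimal for the
control problem of \cite{MW} with desired control $u_d=0$. Indeed, by
\eqref{eq:slack}, multiplying $u$ on $D$ by a factor in $(0,1)$ does not change the
state, so that optimality forces $u=0$ on $D$.
\end{remark}

\section{Finite Element Discretization}\label{sec:fem}

A conforming simplicial mesh of $\Omega$ with maximal element diameter $h$ is called
\emph{$\varrho$-regular} if each element contains a ball of radius $\varrho h$. A
family is \emph{quasi-uniform} if its members are $\varrho$-regular with the same
$\varrho$. The constants $c,C>0$, and the meaning of ``small $h$'', may depend on the
data, on $\varrho$ and on fixed subsets of $\Omega$, but never on the individual mesh.

Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions,
with nodal basis $\{\varphi_z\}$ and nodal interpolation $I_h$. The Galerkin solution
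$y_h$ is the minimizer of $E$ in $V_h$. By the sum and chain rules of convex analysis
there is a \emph{discrete slack variable} $q_h\in L^\infty(\Omega)$, in general not
unique, with
\begin{equation}\label{eq:disc}
(\nabla y_h,\nabla v_h)+(q_h-u,v_h)=0\quad\forall v_h\in V_h,\qquad
|q_h|\le1,\qquad q_hy_h=|y_h|.
\end{equation}
In particular, at every interior node $z$,
\begin{equation}\label{eq:balance}
|(q_h-u,\varphi_z)|\le Ch^{d-2}\|y_h\|_{L^\infty(\operatorname{supp}\varphi_z)}.
\end{equation}
The lumped solution $\hat y_h\in V_h$ minimizes the functional $\hat E$ that arises
from $E$ when $\|v\|_{L^1(\Omega)}$ is replaced by $\int_\Omega I_h|v|\di x$. It satisfies
\begin{equation}\label{eq:lumped}
(\nabla\hat y_h,\nabla\varphi_z)+(\hat q_z-u,\varphi_z)=0
\end{equation}
with numbers $\hat q_z\in[-1,1]$ such that $\hat q_z\hat y_h(z)=|\hat y_h(z)|$.

\begin{lemma}\label{lem:conv}
As $h\to0$, both $y_h$ and $\hat y_h$ converge to $y$ in $H_0^1(\Omega)$, uniformly
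over all $\varrho$-regular meshes. Moreover, $q_h\rightharpoonup q$ in $L^2(\Omega)$.
\end{lemma}

\begin{proof}
We have $E\le\hat E$ on $V_h$. For $v\in C_c^\infty(\Omega)$, both $E(y_h)$ and
$E(\hat y_h)$ are therefore bounded by $\hat E(I_hv)\le E(v)+C_vh$. The first claim
follows by density, since $\frac12\|\nabla(w-y)\|_{L^2(\Omega)}^2\le E(w)-E(y)$ for
all $w\in H_0^1(\Omega)$. The second follows from $|q_h|\le1$ and
$(q_h-q,I_hv)=(\nabla(y-y_h),\nabla I_hv)$.
\end{proof}

We will also use that the nodal values of $y_h$ depend continuously on the positions
of the nodes as long as the connectivity is fixed and no element degenerates. This
holds because they form the unique minimizer of a jointly continuous and locally
uniformly coercive function.

\section{Error Analysis in the Dead Core}\label{sec:error}

Since $y=0$ in $D$, the error there is $y_h$ itself. Our first estimate is a discrete
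version of the local energy method for dead cores, see \cite{DV}.

\begin{theorem}[Exponential Decay]\label{thm:upper}
Let $K\subset D$ be compact. For all $\varrho$-regular meshes with small $h$ we have
\[
\|y_h\|_{L^\infty(K)}\le e^{-c/h}\qquad\text{and}\qquad \hat y_h=0\quad\text{in }K.
\]
\end{theorem}

\begin{proof}
Consider concentric balls $B_r\subset B_R\subset D$ and put
$\EE(r):=\int_{B_r}(|\nabla y_h|^2+|y_h|)\di x$. By Lemma~\ref{lem:conv}, $\EE(R)\to0$,
so we may assume $\EE(R)\le1$. Let $\rho\ge2h$ and $R/2\le r-\rho<r\le R$. Choose a
cut-off function $0\le\zeta\le1$ with $\zeta=1$ in $B_{r-\rho}$, $\zeta=0$ outside
$B_{r-\rho/2}$ and $|\nabla\zeta|\le2/\rho$, and set $w:=I_h(\zeta^2y_h)$.

For an element $T$ let $\zeta_T:=\max_T\zeta$ and $M_T:=\max_T|y_h|$. The affine
function $w-\zeta_T^2y_h$ is bounded on $T$ by $C\zeta_TM_Th/\rho$, and its gradient
by $C\zeta_TM_T/\rho$. If $\zeta_T>0$, then $T\subset\bar B_r$, and on $T$ we obtain
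\begin{equation}\label{eq:cacc}
\nabla y_h\cdot\nabla w\ge\tfrac12\zeta_T^2|\nabla y_h|^2-C\frac{M_T^2}{\rho^2},\qquad
(q_h-u)w\ge\sigma\zeta_T^2|y_h|-C\frac h\rho M_T .
\end{equation}
We insert this into \eqref{eq:disc} and use $|T|M_T^j\le C\int_T|y_h|^j\di x$ for
$j=1,2$. The inequalities of H\"older and Sobolev give
\[
\|y_h\|_{L^2(B_r)}^2\le\|y_h\|_{L^1(B_r)}^{4/5}\|y_h\|_{L^6(B_r)}^{6/5}\le C\EE(r)^{7/5},
\]
and we arrive at
\[
\EE(r-\rho)\le C\Big(\frac h\rho+\frac{\EE(r)^{2/5}}{\rho^2}\Big)\EE(r).
\]
Set $r_0:=R$ and $r_{k+1}:=r_k-A\max\{h,(2^{-k}\EE(R))^{1/5}\}$ with a large constant
$A$. By induction, $\EE(r_k)\le2^{-k}\EE(R)$ as long as $r_k\ge R/2$. Since
$R-r_k\le Akh+CA\,\EE(R)^{1/5}$, this is the case for $k\le R/(4Ah)$ if $h$ is small.
Hence $\EE(R/2)\le e^{-c/h}$. An inverse estimate and a finite covering of $K$ prove
the first claim.

For the lumped solution, $w:=I_h(\zeta^2\hat y_h)$ satisfies
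$(\nabla\hat y_h,\nabla w)+\int_\Omega(I_h|w|-uw)\di x=0$. Since
$I_h|w|-uw\ge\sigma|w|$, the second inequality in \eqref{eq:cacc} holds for this
integrand as well. Thus $\hat y_h$ is exponentially small in a neighborhood of $K$.
If $\hat y_h(z)\ne0$ at a vertex of an element meeting $K$, then \eqref{eq:lumped}
gives $c\sigma h^d\le Ch^{d-2}e^{-c/h}$, which is false for small $h$.
\end{proof}

The next two lemmas show that $y_h$ is controlled by its boundary values and that it
hardly reacts to changes of the mesh inside the dead core.

\begin{lemma}\label{lem:bdry}
Let $R$ be a union of elements on which $|u|\le1-\sigma$, and suppose that
$\mu:=\max_{\partial R}|y_h|\le h^2$. Then $\|y_h\|_{L^\infty(R)}\le Ch^{-d}\mu$.
\end{lemma}

\begin{proof}
Let $w_0:=\sum_{z\in\partial R}y_h(z)\varphi_z$. Testing \eqref{eq:disc} with the
function that equals $y_h-w_0$ in $R$ and zero elsewhere gives
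\[
\sigma\|y_h\|_{L^1(R)}\le\tfrac14\|\nabla w_0\|_{L^2(R)}^2+2\|w_0\|_{L^1(R)}
\le C(h^{-2}\mu^2+\mu)\le C\mu .
\]
An inverse estimate completes the proof.
\end{proof}

\begin{lemma}\label{lem:change}
Let $K\subset D$ be compact. Consider two $\varrho$-regular meshes of small width $h$
whose elements not contained in $K$ coincide. Then their Galerkin solutions satisfy
$\|y_h-y_h'\|_{L^\infty(\Omega)}\le e^{-c/h}$.
\end{lemma}

\begin{proof}
Let $w$ and $w'$ arise from $y_h$ and $y_h'$ by setting all nodal values in $K$ to
zero. Both functions belong to both finite element spaces. By
Theorem~\ref{thm:upper}, $w-y_h$ and $w'-y_h'$ are exponentially small in
$W^{1,\infty}(\Omega)$. Strong convexity and $E(y_h)\le E(w')$ yield
\[
\tfrac12\|\nabla(w-y_h')\|_{L^2(\Omega)}^2\le E(w)-E(y_h')
\le E(w)-E(y_h)+E(w')-E(y_h')\le e^{-c/h}.
\]
Now apply an inverse estimate to $w-y_h'$.
\end{proof}

In one dimension the decay is faster than exponential.

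\begin{theorem}\label{thm:upper1}
Let $d=1$ and let $K\subset D$ be compact. For all $\varrho$-regular meshes with small
$h$ we have $\|y_h\|_{L^\infty(K)}\le e^{-c|\log h|/h}$.
\end{theorem}

\begin{proof}
It suffices to find a node with $|y_h|\le e^{-c|\log h|/h}$ in any fixed compact
interval $J\subset D$ of positive length. We can then apply Lemma~\ref{lem:bdry}
between two such nodes on either side of $K$.

Let $x_0<\dots<x_n$ be the nodes in $J$. We may assume that all $y_k:=y_h(x_k)$ are
nonzero. Put $T_k:=[x_{k-1},x_k]$ and $h_k:=|T_k|$, and let $\rho_k\in(0,1]$ be the
smaller of $|y_{k-1}|,|y_k|$ divided by the larger. Define
$w:=\sum_{k=0}^n\sgn(y_k)\varphi_{x_k}$. If $y_h$ does not change sign on $T_k$, then
$\int_{T_k}(q_h-u)w\di x\ge\sigma h_k$. Otherwise $w$ has mean zero on $T_k$, and
\[
\int_{T_k}(q_h-u)w\di x\ge\frac{2\rho_k}{(1+\rho_k)^2}h_k-Lh_k^2 .
\]
The two remaining elements in the support of $w$ contribute $O(h)$, and $(q_h-u,w)$
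is exponentially small by \eqref{eq:balance} and Theorem~\ref{thm:upper}. Hence
$\sum_k\rho_k\le C$. Consequently there is a block of $m\ge c/h$ consecutive elements
over which the sum of the $\rho_k$ is at most $\sigma/8$.

Suppose that $|y_k|\ge|y_{k\pm1}|$ at an inner node of this block. Then
$q_h=\sgn y_k$ on $T_k$ and $T_{k+1}$, except on a fraction of at most $\sigma/8$ of
each. This gives $|(q_h-u,\varphi_{x_k})|\ge\frac\sigma4(h_k+h_{k+1})$ and contradicts
\eqref{eq:balance}. Thus $|y_k|$ has no inner local maximum in the block, and it is
monotone along $m'\ge m/2$ consecutive elements. By the inequality of arithmetic and
geometric means, the product of the corresponding $\rho_k$ is at most $(1/m')^{m'}$.
The node at the lower end of this run has the required property.
\end{proof}

\section{Loss of the Dead Core}\label{sec:loss}

We now come to the main result. Put $\ell_h:=|\log h|/h$ if $d=1$ and $\ell_h:=1/h$
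if $d=2,3$.

\begin{theorem}[Loss of the Dead Core]\label{thm:main}
Let Assumption~\ref{ass} hold, let $K\subset D$ be compact and let $\eps>0$. There is
a quasi-uniform sequence of meshes with $h\to0$, depending on $u$, $K$ and $\eps$,
whose Galerkin solutions satisfy
\begin{equation}\label{eq:main1}
|\{x\in D: y_h(x)=0\}|\le\eps
\end{equation}
and
\begin{equation}\label{eq:main2}
e^{-C\ell_h}\le\|y_h\|_{L^\infty(B_h(x))}\le e^{-c\ell_h}\quad\forall x\in K .
\end{equation}
If $d=1$, then $y_h$ has only finitely many zeros in $K$.
\end{theorem}

\begin{corollary}\label{cor:slack}
On these meshes, every choice of discrete slack variables satisfies
\[
\liminf_{h\to0}\|q-q_h\|_{L^2(D)}^2\ge\int_D(1-u^2)\di x-\eps .
\]
For small $\eps$, no subsequence of $\{q_h\}$ converges strongly in $L^1(\Omega)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:conv}, $\|q-q_h\|^2_{L^2(D)}=\int_D(q_h^2-u^2)\di x+o(1)$, and
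$q_h^2=1$ wherever $y_h\ne0$. For the last claim note that a strong limit would be $q$
and that $|q-q_h|\le2$.
\end{proof}

The same identity shows that, up to $\eps$, this is the largest limiting error that
any quasi-uniform family can produce.

The upper bound in \eqref{eq:main2} was proved in Section~\ref{sec:error}. For the
other claims we enlarge $K$ so that $|D\setminus K|\le\eps/2$. In the constructions
below, $h$ denotes a parameter that is comparable to the mesh width. This only affects
the constants. In both cases we first build a mesh that passes on small nonzero values
of $y_h$. We then move it towards the free boundary until such a value appears.

\subsection{The One-Dimensional Case}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $d=1$]
After a translation and reflection, $D=(0,x_*)$ with $0\in\Omega$. Let
$M:=8+16L/\sigma^2$ and $\omega(x):=he^{-Mx}$. For $s\in\{\pm1\}$ and $t$ near zero we
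define $s_k:=(-1)^{k-1}s$ and
\[
x_0:=t,\qquad x_k:=x_{k-1}+h_k,\qquad h_k:=\frac{\omega(x_{k-1})}{1-s_ku(x_{k-1})}.
\]
Fix $x'\in(\max K,x_*)$, and let $n\le C/h$ be the first index for which $x_n\ge x'$
when $t=0$. Each step of the recursion has Lipschitz constant $1+Ch$, so $x_n$ is
Lipschitz continuous in $t$, uniformly in $h$. Hence there is $t_0\in(0,\min K)$ with
the following property. For $|t|\le t_0$, both signs $s$ and small $h$, the point $x_0$
stays in a compact subset of $\Omega$, the point $x_n$ stays in a compact subset of
$(\max K,x_*)$, and $|u|\le1-\sigma$ on $[x_0,x_n]$. We divide each of the two remaining
parts of $\Omega$ into $\lceil1/h\rceil$ equal elements. The resulting meshes are
quasi-uniform and depend continuously on $t$.

Choose $t_1\in[-t_0,0)$ with $y(t_1)\ne0$ and let $s:=\sgn y(t_1)$. For $t=t_1$ we
have $sy_h(x_0)\to|y(t_1)|$ by Lemma~\ref{lem:conv}. For $t=t_0$ this value is
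exponentially small by Theorem~\ref{thm:upper}. We can therefore choose $t$ such that
$sy_h(x_0)=h^5$. Since $y_h(x_n)$ is exponentially small, Lemma~\ref{lem:bdry} gives
$|y_h|\le Ch^4$ on $[x_0,x_n]$. By \eqref{eq:balance},
\begin{equation}\label{eq:1dres}
|(q_h-u,\varphi_{x_k})|\le Ch^3,\qquad 1\le k\le n-1 .
\end{equation}

Suppose that $s_ky_h(x_{k-1})>0$ for some such $k$, and let $\theta$ be the fraction
of $[x_{k-1},x_k]$ on which $s_ky_h\le0$. Write $\bar\omega:=\omega(x_{k-1})$. We have
$h_k\ge\bar\omega/2$ and $h_k,h_{k+1}\le\bar\omega/\sigma$, and for small $h$ also
$\bar\omega-\omega(x_k)\ge Mh_k\omega(x_k)\ge M\bar\omega^2/4$. Using $s_kq_h\ge-1$ on
$[x_k,x_{k+1}]$, we find
\[
s_k(q_h-u,\varphi_{x_k})\ge\frac{\bar\omega-\omega(x_k)}2-L(h_k^2+h_{k+1}^2)-2\theta h_k
\ge\bar\omega^2-\frac{2\theta\bar\omega}\sigma .
\]
Together with \eqref{eq:1dres} this implies $\theta\ge ch$. Thus $y_h$ changes sign on
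$[x_{k-1},x_k]$, and
\[
s_{k+1}y_h(x_k)=\frac\theta{1-\theta}|y_h(x_{k-1})|\ge ch\,|y_h(x_{k-1})| .
\]
By induction, $|y_h(x_k)|\ge h^5(ch)^k\ge e^{-C\ell_h}$ for $0\le k\le n-1$. Since
$K\subset(x_0,x_{n-1})$, all claims follow.
\end{proof}

\begin{remark}
If $u=0$ in $D$, then neighboring elements in $K$ have the length ratio $1+O(h)$. A
smooth grading is thus enough to sustain the oscillation.
\end{remark}

\subsection{Meshes that Propagate Small Values}

Let $d\in\{2,3\}$. By a \emph{complex} we mean a finite geometric simplicial complex
$\KK$ generated by $d$-simplices, which we identify with its underlying set. A pair
$(v,g)$ on $\KK$ is \emph{admissible} if $v$ is continuous and piecewise linear,
$g$ is measurable, $|g|\le1$ and $gv=|v|$ a.e. For a load level
$\kappa\in[-1+\sigma,1-\sigma]$, the \emph{force} of the pair at a vertex $z$ is
\[
f_z:=\int_\KK(g-\kappa)\varphi_z\di x .
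\]
We need two kinds of complexes, which are constructed in Appendix~\ref{app:blocks}.
The first transmits a nonzero value from $a$ to $b$ against a force of fixed size,
although it has arbitrarily little volume at $a$.

\begin{lemma}[Relay]\label{lem:relay}
Let $Z$ be the convex hull of a segment $[a,b]$ and of a $(d-1)$-dimensional ball that
is orthogonal to it and centered at its midpoint. There is
$\Lambda=\Lambda(Z,\sigma)>0$ such that, for every level $\kappa$, sign $s\in\{\pm1\}$
and $\delta>0$, there are a complex in $Z$ having $a$ and $b$ as vertices and numbers
$\eta,\lambda\in(0,1)$ with the following properties. The vertex $a$ lies in only one
$d$-simplex, whose volume is at most $\delta$. Every admissible pair with
\[
sv(a)>0,\qquad|f_b|\le\Lambda,\qquad|f_z|\le\eta\quad\forall z\ne a,b
\]
satisfies $sv(b)\ge\lambda\,sv(a)$.
\end{lemma}

We call $Z$ a \emph{double cone} with tips $a,b$. The second complex spreads a nonzero
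value over a given simplex.

\begin{lemma}[Fan]\label{lem:fan}
Let $P=\conv\{a,b,p_1,\dots,p_{d-1}\}$ be a $d$-simplex, and let $P_1,\dots,P_{d-1}$ be
disjoint $d$-simplices such that $P_i$ meets $P$ only in the common vertex $p_i$. For
every level $\kappa$, sign $s$ and $\delta>0$ there are a complex with underlying set
$P\cup\bigcup_iP_i$ and $\eta>0$ with the following properties. The vertex $a$ lies in
only one $d$-simplex, whose volume is at most $\delta$. Every admissible pair with
$sv(a)>0$ and $|f_z|\le\eta$ for all $z\ne a$ satisfies $v\ne0$ a.e.\ in $P$.
\end{lemma}

In both cases we call $a$ the \emph{input}. The stated properties are preserved by
affine maps if $\Lambda$, $\eta$ and $\delta$ are multiplied by the ratio of volumes.

We insert these complexes into the elements of a $\varrho_0$-regular \emph{base mesh}.
Let $N=N(\varrho_0)$ bound the volume of any nodal patch divided by the volume of any
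of its elements. In a reference simplex $\hat T$ of volume one we make the following
choices.
\begin{itemize}
\item We take a simplex $P\subset\hat T$ with $|P|\ge1-\eps/(2|\Omega|)$ that meets
$\partial\hat T$ only in one vertex of $\hat T$. This vertex serves as the input of a
fan. The simplices $P_i$ are placed in the interior of $\hat T$.
\item For each edge $[a,b]$ of $\hat T$ we take an interior point $m$ of $\hat T$ close
to its midpoint, and thin double cones around $[a,m]$ and $[m,b]$. We do this so that
the cones meet each other, $\partial\hat T$ and $P\cup\bigcup_iP_i$ at most in their
tips.
\end{itemize}
Let $\Lambda$ be the smallest of the constants of these cones, and set
\[
\delta:=\frac{\Lambda}{4(d+2)N}.
\]
For each level $\kappa$ we fix a relay for every cone, direction and sign, and a fan
for both signs. Let $\eta_\kappa\le\delta$ be a tolerance that is valid for all of
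them. By compactness, finitely many of the intervals
$(\kappa-\eta_\kappa/6,\kappa+\eta_\kappa/6)$ cover $[-1+\sigma,1-\sigma]$. From now on
only these finitely many levels are used. Let $\eta_*$ and $\lambda$ be the smallest of
the associated constants $\eta_\kappa$ and $\lambda$.

\begin{definition}
A \emph{wiring} of a base mesh consists of
\begin{itemize}
\item[i)] a set of edges, called \emph{links}, each with a direction, a sign and an
element that contains it and is said to carry it,
\item[ii)] a set of elements, each with a sign, that are said to carry a fan,
\item[iii)] for each element $T$ that carries a link or a fan, a level $\kappa$ with
\begin{equation}\label{eq:level}
\|u-\kappa\|_{L^\infty(T)}\le\eta_\kappa/3 .
\end{equation}
\end{itemize}
\end{definition}

If $|u|\le1-\sigma$ on $T$ and $h$ is small, such a level exists by uniform continuity
of $u$. It can be chosen to remain valid when $T$ is moved by less than a fixed
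positive distance.

A wiring defines a \emph{wired mesh} as follows. We identify each base element $T$
affinely with $\hat T$. For each link from $a$ to $b$ carried by $T$ we insert the
relays from $a$ to $m$ and from $m$ to $b$ with the given sign and level. We insert the
fan if $T$ carries one. By Lemma~\ref{lem:ext}, this possibly empty complex can be
completed to a triangulation of $T$ without new vertices on $\partial T$. Moreover, we
can achieve that the added simplices which contain a vertex of the complex or of $T$
have total volume at most $\eta_*|T|/4$. Only finitely many triangulations of $\hat T$
are needed. Hence all wired meshes are conforming and $\varrho$-regular with a common
$\varrho$, and they have the same width as their base meshes.

Let $y_h$ be the Galerkin solution on a wired mesh. We call a base node \emph{quiet} if
$|u|\le1-\sigma$ and $|y_h|\le h^3$ on all base elements that contain it.

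\begin{lemma}\label{lem:prop}
For small $h$ the following holds at every quiet interior base node $b$.
\begin{itemize}
\item[i)] If a link from $a$ to $b$ with sign $s$ is the only link ending in $b$, and
if $sy_h(a)>0$, then $sy_h(b)\ge\lambda^2sy_h(a)$.
\item[ii)] If $b$ is the input of a fan with sign $s$ in $T$, and if $sy_h(b)>0$, then
$|T\cap\{y_h=0\}|\le\eps|T|/(2|\Omega|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $T\ni b$ carry the link or fan, and let $\KK$ be one of the corresponding
complexes. The pair $(y_h,q_h)$ is admissible on $\KK$. Let $z$ be a vertex of $\KK$
other than its input, and let $V_z$ be the volume of the elements of the wired mesh
that contain $z$ and do not belong to $\KK$. Since $z=b$ or $z$ is interior to $T$,
\eqref{eq:balance} and \eqref{eq:level} give
\[
|f_z|\le2V_z+(\eta_\kappa/3+Ch)|T| .
\]
If $z$ is not the end point of a relay, then $V_z\le\eta_*|T|/4$, and so
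$|f_z|\le\eta_\kappa|T|$. If $z=m$, then $V_z\le2\delta|T|$. If $z=b$, then $b$ is the
input of every other complex that contains it, and there are at most $d+1$ of these in
each base element. Hence $V_b\le(d+2)\delta N|T|=\Lambda|T|/4$. In the last two cases
$|f_z|\le\Lambda|T|$. Now i) follows by applying Lemma~\ref{lem:relay} twice, and ii)
follows from Lemma~\ref{lem:fan}.
\end{proof}

\subsection{The Two- and Three-Dimensional Case}

We do not know in advance at which node a small nonzero value will appear, nor which
sign it will have. We therefore provide each candidate with one path of links for each
sign, and afterwards connect the successful path to the rest of the dead core.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $d=2,3$]
\emph{Step 1: The base meshes.} There is an open ball in $D$ whose boundary contains a
point of $\partial D\cap\Omega$. We choose coordinates such that this point is the
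origin and the center of the ball is a positive multiple of $\one:=(1,\dots,1)$. For
small $r>0$ we then have
\[
Q:=[-4r,4r]^d\subset\Omega,\qquad|u|\le1-\sigma\text{ on }Q,\qquad
[0,4r]^d\setminus\{0\}\subset D .
\]
The Kuhn triangulation of a cubic grid consists of the simplices spanned by the paths
that make one positive step in each coordinate direction, in any order. By
Theorem~\ref{thm:bing}, the Kuhn triangulation of the single cube $Q$ and a
triangulation of $\partial\Omega$ extend to a triangulation of $\Omega$. We number its
vertices by increasing coordinate sum and apply the edgewise subdivision into $n^d$
parts \cite{EG}, where $n$ is a multiple of $8$. This yields a quasi-uniform family
that coincides on $Q$ with the Kuhn triangulation of $h\mathbb Z^d$, where $h:=8r/n$.

Let $R:=[0,3r]^d$. The grid points in $\partial R\cap[0,r)^d$ are called
\emph{sources}. The \emph{positive path} of a source $a$ is
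$a,\,a+h\one,\,\dots,\,a+r\one$. To define a second path, let $z_0:=a$ and let
$z_1,z_2,\dots$ arise from the steps $he_1,\dots,he_d$, repeated cyclically. The sets
$T_j:=\conv\{z_j,\dots,z_{j+d}\}$, $0\le j\le dr/h$, are elements contained in $R$.
The element $T_j$ determines $z_j$ and $j$ modulo $d$, and hence the line $a+\R\one$.
As this line contains only one source, different sources have no $T_j$ in common. For
$1\le j\le dr/h$ we successively split the two elements at the face $T_{j-1}\cap T_j$ by
inserting its barycenter $m_j$. Then $a,m_1,m_2,\dots,m_{dr/h}$ is a path of edges, the
\emph{negative path} of $a$. Each original element is affected at most twice, so the
family stays quasi-uniform. Apart from their sources, all paths are disjoint and lie in
the interior of $R$. They end within distance $Ch$ of $[r,2r]^d$.

Finally, take $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on $Q$ and move each node
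$z$ to $z+t\zeta(z)\one$. For $|t|\le t_0$ with a small $t_0$ independent of $h$, this
gives $\varrho_0$-regular base meshes in which $R_t:=R+t\one$ is a union of elements.
The sources and paths move along and keep their names. With this $\varrho_0$ we make
the choices of the previous subsection.

\emph{Step 2: A small nonzero value.} We turn all edges of the positive and negative
paths into links with sign $+1$ and $-1$, respectively, directed away from the sources.
We decrease $t_0\le r/4$ so that the levels can be chosen independently of $t$ and so
that $(R\setminus[0,r)^d)+t\one$ stays in a compact subset of $D$. The wired meshes
then have fixed connectivity, and $\|y_h\|_{L^\infty(R_t)}$ is continuous in $t$.

For $t=t_0$ this norm is exponentially small, since $R_{t_0}\subset D$. For $t=-t_0$
it is bounded away from zero as $h\to0$, by Lemma~\ref{lem:conv} and because $R_{-t_0}$
is a neighborhood of the origin. For small $h$ we can thus fix $t$ such that
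\[
\|y_h\|_{L^\infty(R_t)}=h^3/2 .
\]
By Lemma~\ref{lem:bdry} there is a node $a\in\partial R_t$ with
$|y_h(a)|\ge ch^{d+3}$. No nodes were added on $\partial R_t$, and
Theorem~\ref{thm:upper} excludes the grid points in $(R\setminus[0,r)^d)+t\one$. Hence
$a$ is a source. Let $s:=\sgn y_h(a)$.

\emph{Step 3: Rewiring.} Fix, independently of $h$, a connected finite union $G$ of
open balls with $K\cup[r/2,3r]^d\subset G$ and $\bar G\subset D$, and a compact
neighborhood $G'\subset D$ of $\bar G$. Let $\NN$ be the set of vertices of the base
elements that meet $G$. Any two points of $G$ are joined in $G$ by a polygonal line
with a bounded number of segments. Hence any two nodes of $\NN$ are joined within $\NN$
by a path of at most $C/h$ edges.

By Theorem~\ref{thm:upper} we have $a\notin\NN$, whereas the path of $a$ with sign $s$
ends in $\NN$. Let $b$ be its first node in $\NN$. We change the wiring as follows.
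\begin{itemize}
\item We delete all links with an end point in $\NN$, except for the link of this path
that leads into $b$.
\item We add, with sign $s$, the edges of a shortest-path spanning tree of $\NN$ with
root $b$, directed away from the root.
\item We add a fan with sign $s$ in every base element that meets $G$.
\end{itemize}
Each node of $\NN$, and each node of the path after $a$ and up to $b$, is now the end of
exactly one link. For small $h$ the wired mesh has changed only in $G'$. By
Lemma~\ref{lem:change} and Theorem~\ref{thm:upper}, the new Galerkin solution $y_h'$
satisfies
\[
sy_h'(a)\ge ch^{d+3},\qquad|y_h'|\le h^3\quad\text{on }R_t\cup G' .
\]
All the nodes just mentioned are therefore quiet. Applying Lemma~\ref{lem:prop}\,i)
along the path and the tree, we obtain
\[
sy_h'(z)\ge c\lambda^{C/h}h^{d+3}\ge e^{-C/h}\quad\forall z\in\NN .
\]
Every point of $K$ is within one mesh width of $\NN$, which proves the lower bound in
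\eqref{eq:main2} for the new meshes. Lemma~\ref{lem:prop}\,ii) gives
$|K\cap\{y_h'=0\}|\le\eps/2$, and \eqref{eq:main1} follows.
\end{proof}

\begin{remark}
Two questions remain open. The first is whether the dead core can be lost on uniform
meshes. The second concerns the discrete control problem of \cite{MW}.
Theorem~\ref{thm:main} applies to the discrete state of a fixed control, for instance
of an optimal control that satisfies Assumption~\ref{ass}. It does not cover the states
of the discrete optimal controls, since these controls change with the mesh.
\end{remark}

\appendix

\section{Construction of Relays and Fans}\label{app:blocks}

For admissible pairs $(v,g)$ and $(v^*,g^*)$ on a complex $\KK$, with forces $f_z$ and
$f_z^*$, we have
\begin{gather}
\sum_zv(z)f_z=\int_\KK(|v|-\kappa v)\di x\ge c_\KK\sum_z|v(z)|,\label{eq:coerc}\\
\sum_z(v-v^*)(z)\,(f_z-f_z^*)=\int_\KK(|v|-g^*v)+(|v^*|-gv^*)\di x\ge0,\label{eq:mono}
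\end{gather}
where $c_\KK>0$ depends only on $\KK$ and $\sigma$. Multiplying $v$ by a positive
number changes neither admissibility nor the forces. In both proofs we construct one
reference pair $(v^*,g^*)$ and compare all other pairs with it by \eqref{eq:mono}. The
reference pairs are assembled from two kinds of simplices.

A \emph{pin} is a simplex $P$ on which $v^*=0$. Let $p$ be one of its vertices, and let
$\psi$ be the affine function with $\int_P\psi\varphi_p\di x=1$ that is orthogonal to
the other nodal functions. Then $|\psi|\le C/|P|$ on $P$. Hence $g^*=\kappa+f\psi$ is
admissible if $|f|\le\sigma|P|/C$. It has the force $f$ at $p$ and no force at the
other vertices. The second kind is described in the following lemma.

\begin{lemma}\label{lem:simplex}
Let $T$ be a $d$-simplex with one input vertex and one or two output vertices, and let
$s\in\{\pm1\}$. Define its \emph{weight} by $\omega:=(1-s\kappa)|T|/(d+1)$. For
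$\tau>0$ let $v_\tau$ be the affine function with the value $s$ at the input, $-s\tau$
at the outputs and zero at the other vertices. For every $F\in[0,\omega)$ there is
$\tau>0$ such that the pair $(v_\tau,\sgn v_\tau)$ has the force $sF$ at each output.
Its force at the input is $sF'$ with $0<F'\le\omega$.
\end{lemma}

\begin{proof}
By affine symmetry, all outputs have the same force. After multiplication by $s$, this
force is continuous in $\tau$, tends to $\omega$ as $\tau\to0$, and tends to
$-(1+s\kappa)|T|/(d+1)<0$ as $\tau\to\infty$. So it attains the value $F$. The bound
$F'\le\omega$ follows from $|\sgn v_\tau|\le1$, and \eqref{eq:coerc} gives
$F'>\tau F\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relay}]
\emph{One stage.} For small $w>0$ consider the points
\[
b_\pm:=e_1\pm we_2,\qquad
p_\pm:=2e_1\pm\Big(\frac12+\frac34\,\frac{1-s\kappa}{1+s\kappa}\Big)we_2
\]
and the triangles $T_0:=\conv\{0,b_+,b_-\}$ and $T_\pm:=\conv\{b_\pm,3e_1,p_\pm\}$.
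Their areas are $w$ and $\frac34\frac{1-s\kappa}{1+s\kappa}w$, and they meet only in
vertices. If $d=3$, we replace each triangle by its convex hull with $p_0:=2e_1+we_3$.
We give $T_0$ the input $0$, the outputs $b_\pm$ and the sign $s$. We give $T_\pm$ the
input $b_\pm$, the output $3e_1$ and the sign $-s$. If $\omega$ is the weight of $T_0$,
then each of $T_\pm$ has the weight $\frac34\omega$.

At $p_\pm$, and at $p_0$ if $d=3$, we attach pins. They are translates of fixed small
simplices with one vertex at the origin and all other vertices in $\{\pm x_2>|x_3|\}$
and $\{x_3>|x_2|\}$, respectively, where $x_3:=0$ if $d=2$. For small $w$ the pins are
disjoint and meet $T_0\cup T_+\cup T_-$ only in the points of attachment. They can
cancel any force of $T_0,T_\pm$ at these points, as such forces are $O(w)$. We choose
first the pins and then $w$ so small that the whole stage lies in the double cone with
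tips $0$ and $3e_1$ that is similar to $Z$. These choices depend only on $Z$ and
$\sigma$.

Let $F\in[0,\frac32\omega)$. We apply Lemma~\ref{lem:simplex} to $T_+$ and $T_-$ with
$F/2$ and the same $\tau$. Their forces at $b_\pm$ are $-sF'$ with
$0<F'\le\frac34\omega<\omega$, so we can apply the lemma to $T_0$ with $F'$. After
multiplying the functions on $T_\pm$ by a positive number, we obtain an admissible pair
on the stage. Its values at $0$ and $3e_1$ have the sign $s$, its force at $3e_1$ is
$-sF$, and its force at $0$ is $sF''$ with $0<F''\le\omega$. All other forces vanish.

\emph{The reference pair.} Divide $[a,b]$ into $n$ segments whose lengths increase by
the factor $(5/4)^{1/d}$, and place a similar copy of the stage on each of them. The
copies lie in $Z$ and meet only in their tips. Their weights satisfy
$\omega_{j+1}=\frac54\omega_j$. The last segment has length at least
$(1-(4/5)^{1/d})|b-a|$, so $\omega_n\ge2\Lambda$ with some $\Lambda>0$ that depends only
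on $Z$ and $\sigma$. We choose $n$ so large that the simplex at $a$ has volume at most
$\delta$.

In the last stage we take $F=2\Lambda$. In stage $j<n$ we take for $F$ the number $F''$
of stage $j+1$. This is possible because $\omega_{j+1}<\frac32\omega_j$. After scaling
the functions on the stages, we have an admissible pair with
\[
v^*(a)=s,\qquad sv^*(b)=:2\lambda>0,\qquad sf_b^*=-2\Lambda,\qquad
f_z^*=0\quad\forall z\ne a,b .
\]

\emph{Comparison.} Let $(v,g)$ be as in the lemma and normalized by $v(a)=s$. Suppose
that $\beta:=sv(b)<\lambda$. If $\eta\le c_\KK/2$, then \eqref{eq:coerc} gives
$\sum_z|v(z)|\le C(1+|\beta|)$, where $C$ now depends on the complex. By
\eqref{eq:mono},
\[
0\le(\beta-2\lambda)(sf_b+2\Lambda)+C\eta(1+|\beta|)
\le-(2\lambda-\beta)\Lambda+C\eta(1+|\beta|).
\]
Since $(2\lambda-\beta)/(1+|\beta|)$ has a positive lower bound for $\beta<\lambda$,
this is impossible for small $\eta$. Finally, we decrease $\lambda$ if necessary so
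that $\lambda<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fan}]
Points $a=z_0,z_1,\dots,z_n=b$ on $[a,b]$ divide $P$ into the slices
$T_k:=\conv\{z_{k-1},z_k,p_1,\dots,p_{d-1}\}$. We give $T_k$ the input $z_{k-1}$, the
output $z_k$ and the sign $s_k:=(-1)^{k-1}s$. We choose the points so that the weights
are proportional to $2n-k$. Then $|T_k|=O(1/n)$.

The weights decrease strictly. We can therefore apply Lemma~\ref{lem:simplex} to
$T_n,T_{n-1},\dots,T_1$ in turn, starting with $F=0$ and always taking for $F$ the
number $F'$ just obtained. This gives an admissible pair on $P$ such that $v^*(a)=s$,
the values $v^*(z_k)$ are nonzero and alternate in sign, $v^*(p_i)=0$, and
$f^*_{z_k}=0$ for $k\ge1$.

The zero set of $v^*$ cuts $T_k$ into two simplices. Let $\theta$ be the volume
fraction of the one that contains $z_k$. The integrals over $T_k$ of $g^*$ against
$\varphi_{z_{k-1}}$, $\varphi_{z_k}$ and $\varphi_{p_i}$ equal $s_k|T_k|/(d+1)$ times
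\[
1-2\theta^2,\qquad 2(1-\theta)^2-1\qquad\text{and}\qquad 1-2\theta,
\]
respectively. The third number is the mean of the first two. Summing over $k$, we find
that the force of the slices at $p_i$ is
$\frac12\sum_kf^*_{z_k}=\frac12f_a^*=O(1/n)$. For large $n$ we have $|T_1|\le\delta$,
and the $P_i$, used as pins, cancel these forces. Then $f_z^*=0$ for all $z\ne a$.

Now consider admissible pairs $(v_j,g_j)$ with $v_j(a)=s$ whose forces tend to zero at
all $z\ne a$. By \eqref{eq:coerc} the $v_j$ are bounded. Along a subsequence, $v_j\to v$
uniformly and $g_j\rightharpoonup g$ in $L^2$. The limit is admissible and has no force
at any $z\ne a$. Hence the left-hand side of \eqref{eq:mono} vanishes, and $g^*v=|v|$
a.e. On each slice the affine function $v$ is thus nonnegative where $v^*>0$ and
nonpositive where $v^*<0$, so it is a multiple of $v^*$. Since $v(a)=v^*(a)$ and
$v^*(z_k)\ne0$, all these factors equal one. Therefore $v_j(z_k)\ne0$ for all $k$ once
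$j$ is large, and then $v_j\ne0$ a.e.\ in $P$. The existence of $\eta$ follows by
contradiction.
\end{proof}

\section{Extension of Complexes}\label{app:ext}

We use the following classical result.

\begin{theorem}[{Bing \cite[Section~I.2]{Bing}}]\label{thm:bing}
Every finite geometric simplicial complex in $\R^d$ is, without being subdivided, a
subcomplex of a triangulation of $\R^d$ by straight simplices.
\end{theorem}

The proof of the next lemma is the usual construction of small derived neighborhoods,
cf.\ \cite[Chapter~3]{RS}.

\begin{lemma}\label{lem:ext}
Let $T$ be a $d$-simplex and let $\KK$ be a possibly empty complex in $T$ that meets
$\partial T$ only in vertices of $T$. For every $\gamma>0$ there is a triangulation of
$T$ without new vertices on $\partial T$ that contains $\KK$ as a subcomplex and has the
following property. The $d$-simplices outside $\KK$ that contain a vertex of $\KK$ or of
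$T$ have total volume at most $\gamma$.
\end{lemma}

\begin{proof}
Let $\LL$ consist of $\KK$ and the proper faces of $T$. Theorem~\ref{thm:bing} provides
a triangulation of $T$ with $\LL$ as a subcomplex. In order of decreasing dimension, we
perform a stellar subdivision at the barycenter of each simplex not in $\LL$.
Afterwards every simplex $S$ meets $\LL$ in a single face $S_\LL$, which may be empty.

We subdivide once more, in the same order, all $S\notin\LL$ with $S_\LL\ne\emptyset$.
This time we use a relatively interior point of $S$ within distance $\rho$ of $S_\LL$.
A new $d$-simplex in $S$ that has a vertex in $\LL$ is spanned by a face of $S_\LL$ and
by such points for $S$ and some of its faces. By convexity it lies within distance
$\rho$ of $S_\LL$. The total volume in question is therefore bounded by the measure of
$\{x\in T:0<\operatorname{dist}(x,\LL)\le\rho\}$, which tends to zero with $\rho$.
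\end{proof}

\end{document}
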